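# A Tight Lower Bound for Space-Time Diffusion on a Line with Arbitrary Averaging Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $n$ sensors on a line that repeatedly measure a scalar parameter in independent unit-variance noise. As in the space-time diffusion scheme of Xiao, Boyd and Lall, each node stores one estimate and replaces it at every step by a weighted average of nearby estimates and new measurements. We allow any deterministic nonnegative weights, varying freely with node and time. We show that if some estimate draws a constant share of its weight from the last $T$ steps, then some estimate formed during those steps has error variance $\Omega(\log^2T/T^2)$. We give a matching schedule for a fixed, known network in which every sensor measures at every step. In that setting, the least time after which all nodes stay within twice the maximum-likelihood variance is $\Theta(n\log^2 n)$, compared with order $n^2$ for Metropolis weights and order $n$ for flooding. The lower bound is proved by counting the crossings of two independent random walks on all time scales at once.

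**Keywords:** distributed estimation, time-varying weights, lower bounds, random walks.

## 1. INTRODUCTION

The space-time diffusion scheme of Xiao, Boyd and Lall [13] lets a sensor network measure and communicate concurrently, while every node holds a usable estimate. Their simulations show these two activities competing: each new measurement adds information, but also adds local noise that the network needs time to average out. In this paper we determine how much of this cost can be removed, on a line, by redesigning the weights of both the temporal and the spatial update.

### 1.1 Estimation by weighted averaging

At time $t=0,1,\ldots$, sensor $i\in\{1,\ldots,n\}$ can observe $y_i(t)=\theta+v_i(t)$, where the noises are independent standard Gaussians. An *averaging scheme of range $r$* is an iteration
$$x(t+1)=A(t)x(t)+B(t)y(t), \tag{1}$$
where $A(t)$ and $B(t)$ are deterministic nonnegative matrices with
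$$(A(t)+B(t))\mathbf 1=\mathbf 1,\qquad A(0)=0,\qquad A_{ij}(t)=B_{ij}(t)=0\ \text{ if } |i-j|>r.$$
A path has $r=1$, a suitably numbered ring has $r=2$, and a strip of fixed width has bounded range. The matrices need not be symmetric, doubly stochastic or periodic. They may be designed with global knowledge, and they may discard measurements.

Every $x_i(t)$ is unbiased, and its variance is the sum of the squared weights that it gives to the measurements. We write
$$V(t)=\max_i\ \mathbf E\,(x_i(t)-\theta)^2 .$$
The maximum-likelihood estimate has variance $1/(nt)$, so $V(t)\ge 1/(nt)$. The *settling time* of a scheme is the least $t_0$ such that $V(t)\le 2/(nt)$ for all $t\ge t_0$. Logarithms are to base two.

### 1.2 Accuracy of intermediate estimates

Distributed schemes can match a fusion center as $t\to\infty$ [2, 6], and finite-time upper bounds in terms of hitting times are given in [7]. For fixed weights, the remaining error is closely related to the disagreement in noisy consensus [12]. This disagreement grows linearly with the size of a ring [1], and has an exact formula for reversible weights [5]. The related *effective number of neighbors* of Vogels, Hendrikx and Jaggi [11] also makes sense for time-varying weights, but their proofs treat static ones. Olshevsky and Tsitsiklis [8] prove an $\Omega(n^2)$ bound on the time to average initial values with one state per node and a smooth time-invariant rule.

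The lower bounds in these works do not apply to (1). For general time-varying weights we know only of bounds that count the measurements within reach of a node. Flooding, which uses all of these measurements, has variance of order $1/(nt)+1/t^2$ on a path.

We prove that averaging schemes lose a factor $\log^2t$ in the second term, at their worst nodes and times, and that this factor is exact. The obstruction is that mixing on a line requires pieces of information to pass one another, and the different time scales must share a bounded rate of such crossings.

### 1.3 Outline

We recall space-time diffusion in §2 and state our results in §3. In §4 we prove an inequality for Markov chains on the line, from which the lower bound is derived in §5. The appendix constructs the matching schedule.

## 2. REVIEW OF SPACE-TIME DIFFUSION

In the scheme of [13], a node that takes its $d_i(t)$th measurement averages it into its state with weight $1/d_i(t)$. It then averages its state with those of its current neighbors, using a stochastic matrix $W(t)$. If all sensors measure at time zero, this is an instance of (1), for any given sequence of later measurement times and link failures.

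When every sensor measures at every step, the iteration is
$$x(t+1)=W(t)\Big(\frac{t}{t+1}\,x(t)+\frac1{t+1}\,y(t)\Big), \tag{2}$$
and the weights of [13] reduce to the Metropolis weights. On a path with $n\ge3$ these have eigenvalues $(1+2\cos(\pi j/n))/3$, $0\le j<n$. Summing their even powers shows that the variance is of order $t^{-3/2}$ until $t$ is of order $n^2$.

## 3. LIMITS OF WEIGHTED AVERAGING

Our main result bounds the cost of taking in new data.

**THEOREM 1.** *For each $r\ge1$ there is $c_r>0$ with the following property. Let $1\le T\le t$. Suppose that, in an averaging scheme of range $r$, some $x_i(t)$ gives total weight at least $\delta>0$ to the measurements taken at times $t-T,\ldots,t-1$. Then*
$$\max_{t-T<s\le t}V(s)\ \ge\ c_r\,\delta^2\,\frac{\log^2T}{T^2}.$$

The order of this bound is attained without changing the temporal update of [13].

**THEOREM 2.** *On every fixed connected graph with $n$ nodes and maximum degree $\Delta$, there are symmetric stochastic matrices $W(t)$, each using only a matching of the graph, for which (2) satisfies*
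$$V(t)\le \frac1{nt}+C\Delta\,\frac{\log^2(2\min\{n,t\})}{t^2},\qquad t\ge1.$$
*Here $C$ is an absolute constant.*

**COROLLARY 3.** *Fix $r$, and consider connected graphs whose edges $\{i,j\}$ satisfy $|i-j|\le r$. The following hold with constants depending only on $r$.*

*(a) For all large $T$, every averaging scheme has a time $t\in[\sqrt T,T]$ with $V(t)=\Omega\big(1/(nt)+\log^2t/t^2\big)$. Some scheme has variance at most of this order at all $t\ge2$.*

*(b) For large $n$, the least possible settling time is $\Theta(n\log^2n)$.*

*Proof.* The upper bounds follow from Theorem 2.

For (a), let $t_j=2^j\lceil\sqrt T\rceil$ for $0\le j\le J$, where $t_J\le T<2t_J$. If some $x_i(t_j)$ gives weight at least $1/8$ to the measurements taken since $t_{j-1}$, we apply Theorem 1 and use $V(t)\ge 1/(nt)$. Otherwise $x_i(t_J)$ gives weight at least $(7/8)^J\ge T^{-1/10}$ to measurements taken before $t_0$. Only $O(T^{3/2})$ of these are within its reach, so $V(t_J)=\Omega(T^{-17/10})$, which is more than enough.

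For (b), let $s$ be the larger of $n$ and the settling time. By Cauchy–Schwarz, $x_i(8s)$ gives weight at most $(ns\,V(8s))^{1/2}\le1/2$ to the first $ns$ measurements. Theorem 1 with $T=7s$ yields $2/(ns)=\Omega(\log^2n/s^2)$. So $s=\Omega(n\log^2 n)$, and for large $n$ the settling time equals $s$. ∎

Theorem 1 does not cover negative or data-dependent weights, or nodes that store measured values in addition to their estimates. The schedule in Theorem 2 needs a known graph and a common clock, so it gives up the robustness of [13].

## 4. CROSSINGS OF TWO RANDOM WALKS

Let $N=2^K$. Let $X_0,\ldots,X_N$ be a possibly inhomogeneous Markov chain with finitely many real values, with $X_0$ deterministic and $|X_{s+1}-X_s|\le1$. A state is always understood together with its time. Write $\pi_s$ for the law of $X_s$, $\pi(a)$ for the probability of a state, and $p(a|b)$ for conditional probabilities. Set
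$$\kappa(a,b)=p(a|b)/\pi(a)=p(b|a)/\pi(b).$$
If $a,b,c,d$ are the states at four nondecreasing times, then
$$\mathbf E\Big[\frac{\kappa(a,d)}{\kappa(b,c)}\ \Big|\ c\Big]\le\sum_{a,b,d}\pi(b)\,p(a|b)\,p(d|c)\,\kappa(a,d)=1. \tag{3}$$
For a time interval $I$, let $\kappa(I)$ be the value of $\kappa$ at the states of $X$ at the two ends of $I$.

Draw $m\in\{0,\ldots,N-1\}$ and $k\in\{1,\ldots,K\}$ uniformly, independently of each other and of $X$. For $0\le j\le K$, let $I_j$ be the dyadic time interval of length $2^j$ containing $[m,m+1]$, and let $\kappa_j=\kappa(I_j)$. A *$j$-cell* is a space interval $[i2^j,(i+1)2^j)$ with $i$ an integer. Define the local density
$$\rho_j=2^{-j}\,\pi_m(\text{the $j$-cell containing }X_m).$$
Summing over $i$-cells gives
$$\mathbf E\,[\rho_j/\rho_i]\le1,\qquad i\le j. \tag{4}$$

**PROPOSITION 4.** *For every $\epsilon>0$ there are $c_1>0$ and $K_0$ such that every such chain with $K\ge K_0$ satisfies*
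$$\mathbf P\big(\kappa_0\le N^2\ \text{ and }\ 2^k\kappa_k\rho_0<c_1K\big)\le\epsilon.$$

One can think of $1/(\kappa_k\rho_0)$ as the number of unit cells over which the chain spreads in $2^k$ steps. The speed limit allows order $2^k$ cells, but at most scales the proposition allows only $O(2^k/K)$.

Let $Y$ be an independent copy of $X$. At each time record the sign of $X_s-Y_s$, breaking ties by independent fair coins. A dyadic interval of length at least two is a *zigzag* if the sign at its midpoint differs from the signs at both ends. Let $\alpha(I)$ be the conditional probability, given the whole path $X$, that $I$ is a zigzag. We bound $\alpha$ from both sides.

### 4.1 Spreading forces zigzags

Fix $L>1$. Call $I$ *regular* if both of its halves $I'$ satisfy $\kappa(I')\le L\kappa(I)$. This is a property of the states $(a,b,c)$ at the left end, midpoint and right end of $I$. The next proof resamples the middle state, in the spirit of dependent random choice [4].

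**LEMMA 5.** *For every $\epsilon\in(0,1)$ there is $c_2=c_2(\epsilon,L)>0$ such that, for every dyadic $I$ of length at least two,*
$$\mathbf P\big(I\text{ is regular and }\alpha(I)\kappa(I)<c_2\big)\le2\epsilon .$$

*Proof.* Given $(a,b,c)$, draw $b'$ from
$$p(b'|a,c)=\pi(b')\,\kappa(a,b')\,\kappa(b',c)/\kappa(a,c). \tag{5}$$
The joint law of $(a,b,b',c)$ is
$$\frac{\kappa(a,b)}{\kappa(a,c)}\ \pi(c)\,p(b|c)\,p(b'|c)\,p(a|b').$$
Where $(a,b,c)$ is regular, this is at most $L$ times a probability law under which $a$ is drawn from $p(\cdot|b')$.

Let $\eta=\epsilon^2/(8L)$. Call an endpoint state *extreme for $b'$* if, conditionally on middle state $b'$, the chain at that end is weakly below it with probability less than $\eta$, or weakly above it with probability less than $\eta$. A draw from $p(\cdot|b')$ is extreme with probability at most $2\eta$. The same argument applies with $a$ and $c$ exchanged. Hence
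$$\mathbf P\big((a,b,c)\text{ is regular, and $a$ or $c$ is extreme for }b'\big)\le4L\eta=\epsilon^2/2.$$

Discard the regular triples for which $a$ or $c$ is extreme for $b'$ with conditional probability above $\epsilon/2$. Also discard those for which $(a,b',c)$ is regular with conditional probability below $\epsilon$. Each discarded set has probability at most $\epsilon$.

For a remaining regular triple there is a set $S$ of states $b'$, with $p(S|a,c)\ge\epsilon/2$, such that $(a,b',c)$ is regular and neither end is extreme. By (5),
$$\pi(S)\ge \epsilon/(2L^2\kappa(a,c)).$$
Given that $Y$ passes through $b'\in S$, its past and future are independent, and each end sign takes any prescribed value with probability at least $\eta/2$. So we may take $c_2=\epsilon\eta^2/(8L^2)$. ∎

**LEMMA 6.** $\ \mathbf P(\kappa_0\le N^2\text{ and $I_k$ is not regular})\le K/N+1/K+8/\log L.$

*Proof.* Call an interval *large* if $\kappa(I)>N^3$. By (3), the probability that $\kappa_0\le N^2$ and some $I_j$ is large is at most $K/N$.

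Fix $X$ and reveal $I_K,I_{K-1},\ldots$ in turn. Whenever the current interval has a large half, the next one is large with probability at least $1/2$. So the probability of meeting $i$ or more such intervals while no $I_j$ is large is at most $2^{-i}$. Summing over $i\ge1$, the probability that no $I_j$ is large but $I_k$ has a large half is at most $1/K$.

Finally let $h_j=\min\{\log\kappa_j,3K\}$. We have $h_K=0$, $h_0\le3K$ and
$$\mathbf E(h_j-h_{j-1})^+\le\mathbf E[\kappa_j/\kappa_{j-1}]\le1.$$
Telescoping gives $\mathbf E(h_{k-1}-h_k)^+\le4$. If $I_k$ is not regular and has no large half, then $h_{k-1}-h_k>\log L$ with conditional probability at least $1/2$. This case therefore has probability at most $8/\log L$. ∎

### 4.2 Zigzags are scarce

If the laws $\pi_s$ were uniform, the total rate of sign changes would be $O(\rho_0)$, to be shared among $K$ scales. In general the chain can concentrate in places where crossings are cheap. We handle this with a Calderón–Zygmund stopping rule and the covering argument behind the Hardy–Littlewood maximal inequality [10].

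**LEMMA 7.** *For every $\epsilon>0$ there is $M=M(\epsilon)$ such that*
$$\mathbf P\big(\alpha(I_k)>M2^k\rho_0/K\big)\le2\epsilon.$$

*Proof.* We show that for all $R,q>0$,
$$\mathbf P\big(R\le\rho_0/\rho_k<2R\ \text{ and }\ \alpha(I_k)>2q^7\,2^k\rho_k/K\big)\le 28/q. \tag{6}$$
This suffices. Take $q=(MR/2)^{1/7}$ and sum over $R=\epsilon,2\epsilon,4\epsilon,\ldots$. The sum is below $\epsilon$ for large $M$, and $\mathbf P(\rho_0/\rho_k<\epsilon)\le\epsilon$ by (4).

We may assume $q\ge1$. Let $h=\lceil K/q\rceil$, and cut $\{1,\ldots,K\}$ into blocks of between $h$ and $2h-1$ consecutive scales. There are at most $q$ blocks. Let $j$ be the top (largest) scale in the block of $k$.

*Step 1: the density changes little within the block.* Suppose $R\le\rho_0/\rho_k<2R$ and $\rho_k>2q^2\rho_j$. Then $j\ne k$ and $\rho_0/\rho_j>2q^2R$. Let $j^*$ be the least block top with $\rho_0/\rho_{j^*}>2q^2R$. It depends only on $X$ and $m$.

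The case $j^*=j$ has probability at most $(2h-2)/K\le2/q$. Otherwise $j^*<k$ and $\rho_k/\rho_{j^*}>q^2$. By (4) and a union bound over block tops, this has probability at most $1/q$. So at a cost of $3/q$ we may assume
$$\rho_k\le2q^2\rho_j. \tag{7}$$

*Step 2: counting crossings.* Let $s$ be the left end of $I_j$, and put
$$\omega=2^{-j}\pi_s\big([X_s-5\cdot2^j,\ X_s+5\cdot2^j]\big),\qquad\lambda=2q^3\omega.$$
These depend only on $X$ and $I_j$. Let $\beta(I)$ be the probability, given $X$, that the sign is not constant on $I$. Let $\mathcal T$ consist of the dyadic $I\subseteq I_j$ of length at least two such that $\beta(I')\le\lambda|I'|$ for every dyadic $I'$ with $I\subseteq I'\subseteq I_j$.

Starting from $I_j$, bisect all members of $\mathcal T$. A bisection never decreases the number of pieces with opposite end signs, and bisecting a zigzag increases it by two. If $\mathcal T$ is nonempty, each final piece $I$ is half of a member of $\mathcal T$, so $\beta(I)\le2\lambda|I|$. Taking expectations given $X$,
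$$\sum_{I\in\mathcal T}\alpha(I)\le\lambda 2^j.$$
Averaging over $m$ and summing over the blocks gives
$$\mathbf E\Big[\frac{\alpha(I_k)}{2^k\lambda}\,\mathbf 1\{I_k\in\mathcal T\}\Big]\le \frac qK.$$
So, except with probability $1/q$, if $I_k\in\mathcal T$ then $\alpha(I_k)\le q^22^k\lambda/K$.

*Step 3: $I_k$ usually belongs to $\mathcal T$.* Fix $m$, $k$ and a $j$-cell $\Omega$, and let $\Omega^+$ be its $2^{j+1}$-neighborhood. If $X_m\in\Omega$, the speed limit gives $\omega\ge2^{-j}\pi_m(\Omega^+)$.

If also $I_k\notin\mathcal T$, then $\beta(I_i)>\lambda2^i$ for some $k\le i\le j$. A sign change on $I_i$ requires $|X_m-Y_m|\le2^{i+1}$. Hence the interval $U=[X_m-2^{i+1},X_m+2^{i+1}]\subseteq\Omega^+$ satisfies
$$\pi_m(U)>q^3\,2^{-j-1}\,\pi_m(\Omega^+)\,|U|,$$
and it contains the $k$-cell of $X_m$.

Any finite family of intervals has a subfamily with the same union that covers each point at most twice. So the union of all these $U$ has length at most $2^{j+2}/q^3$. The $k$-cells of $\Omega$ that lie in this union and satisfy (7) therefore have total probability at most $8\pi_m(\Omega)/q$. Summing over $\Omega$, the probability that (7) holds and $I_k\notin\mathcal T$ is at most $8/q$.

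*Step 4: conclusion.* By the speed limit, $2^j\omega$ is at most the $\pi_m$-mass of the fifteen $j$-cells centered on that of $X_m$. Thus $\mathbf E[\omega/\rho_j]\le15$. Together with (4), this gives $\omega\le q\rho_j\le q^2\rho_k$ except with probability $16/q$. In that case $q^2\lambda\le2q^7\rho_k$. The exceptional probabilities add up to $28/q$, which proves (6). ∎

*Proof of Proposition 4.* Choose $L$, and then $K_0$, so that the bound in Lemma 6 is at most $2\epsilon$. Outside an event of probability $6\epsilon$, the three lemmas show that $\kappa_0\le N^2$ implies
$$c_2/\kappa_k\le\alpha(I_k)\le M2^k\rho_0/K.$$
Take $c_1=c_2/M$, and replace $\epsilon$ by $\epsilon/6$. ∎

## 5. LOWER BOUND WITH ARBITRARY WEIGHTS

We now prove Theorem 1.

### 5.1 The backward walk

A *site* is a pair $z=(s,i)$ of a time and a node. For $t-T<s\le t$, let $\gamma(z)=\sum_jB_{ij}(s-1)$. Define a walk that moves from $z$ to $(s-1,j)$ with probability $A_{ij}(s-1)/(1-\gamma(z))$. If $\gamma(z)=1$, it moves to $(s-1,i)$. At times $s\le t-T$, set $\gamma=0$ and let the walk stay at its node.

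Mark each visited site, including the first, independently with probability $\gamma$. For the walk started at $z$, let $G(z,z')$ be the probability of visiting $z'$, and $F(z,z')$ the probability that the first mark is at $z'$.

Unrolling (1) shows that, for $s>t-T$, the estimate at $z$ gives $y_j(s-1)$ the weight
$$\sum_{i:\,\gamma(s,i)>0}F\big(z,(s,i)\big)\,\frac{B_{ij}(s-1)}{\gamma(s,i)}.$$
All terms are nonnegative, and for each $i$ the fractions sum to one over at most $2r+1$ values of $j$. Hence, for every $z$,
$$\sum_{z'}F(z,z')^2\le v,\qquad\text{where } v=(2r+1)\max_{t-T<s\le t}V(s). \tag{8}$$
In particular $\gamma(z)\le\sqrt v$. By hypothesis, some walk is marked within its first $T$ sites with probability at least $\delta$. So $\sqrt v\ge\delta/T$, and it remains to treat large $T$.

### 5.2 Selecting the scales

Put $g_*=\delta/(2T)$. We may assume $\sqrt v\le g_*\log T$, since otherwise we are done.

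Let $\mu_j$ be the largest expected number of marks among the first $2^j$ sites of a walk, over all starting sites. Since $\mu_{j+1}\le2\mu_j$, the rates $g_j=\mu_j/2^j$ are nonincreasing. Let $J$ be the least index with $\mu_J\ge\delta$. Then $\mu_J\le2$ and $2^J\le2T$, and
$$g_*\le g_J\le\cdots\le g_0\le g_*\log T.$$
Also $\delta\le2^Jg_0$, so $J\ge\frac12\log T$ for large $T$.

Group the indices $j\le J$ according to the integer $i\ge0$ with $2^i\le g_j/g_*<2^{i+1}$. Since $\sum_i2^{-i/2}<4$, some group $i$ has at least $2^{-i/2}J/4$ elements. Write this group as $\{j_0,\ldots,j_0+K\}$, and put
$$\ell=2^{j_0},\qquad N=2^K,\qquad g=g_{j_0+K}.$$
Since $2^i\le\log T$, for large $T$ we have
$$K\ge\tfrac1{16}\sqrt{\log T},\qquad gK\ge\tfrac1{16}\,g_*\log T,\qquad\mu_{j_0}\le2g\ell .$$
It is thus enough to prove $v=\Omega(g^2K^2)$ for large $K$. We may assume $v\le g^2K^2$.

A mark is either the first mark of the walk, or the first mark after an earlier one. Over the first $N\ell$ sites, the vector $G(z,\cdot)\gamma(\cdot)$ is therefore a nonnegative combination of rows of $F$, with total coefficient at most $1+\mu_J\le3$. By (8),
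$$\sum_{z'}G(z,z')^2\gamma(z')^2\le9v, \tag{9}$$
where the sum is over sites fewer than $N\ell$ steps from $z$.

### 5.3 Applying the crossing inequality

Let $Z_0,\ldots,Z_{N\ell}$ be the walk from a site attaining $\mu_{j_0+K}$, and define $\pi$ and $\kappa$ for it as before. Let $X_s$ be the node of $Z_{s\ell}$ divided by $r\ell$. This chain meets the assumptions of §4, and we use $m,k,I_j,\kappa_j,\rho_j$ as defined there.

Let $H=\sum_{m\ell\le u<(m+1)\ell}\gamma(Z_u)$. Then $\mathbf EH=g\ell$. Expanding the square and conditioning on the earlier site, as in Khas'minskii's lemma, gives
$$\mathbf EH^2\le2\mu_{j_0}\mathbf EH\le4(g\ell)^2. \tag{10}$$

Define a new law $\mathbf Q$ on a path and a step $\tau\in\{0,\ldots,N\ell-1\}$ by multiplying the probability of the path by $\gamma(Z_\tau)/(gN\ell)$. Set $m=\lfloor\tau/\ell\rfloor$, and keep $k$ uniform and independent. The law of (path, $m$, $k$) then has density $H/(g\ell)$ with respect to $\mathbf P$. By (10) and Cauchy–Schwarz, every event $E$ concerning these variables satisfies
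$$\mathbf Q(E)\le2\sqrt{\mathbf P(E)}. \tag{11}$$

Let $\mathcal R$ be the event that $I_{k-1}$ is the right half of $I_k$. Under $\mathbf P$, the fraction of ones among the $K$ binary digits of $m$ has mean $1/2$ and variance $1/(4K)$. So (10) also gives $\mathbf Q(\mathcal R)\ge1/2-K^{-1/2}$.

Put $\nu=\pi(Z_\tau)\gamma(Z_\tau)$. For $u\le\tau$, put
$$w_u=G(Z_u,Z_\tau)\gamma(Z_\tau)=\kappa(Z_u,Z_\tau)\,\nu .$$
Conditioning on $Z_u$ and applying (9) yields
$$\mathbf E_{\mathbf Q}\sum_{u\le\tau}w_u\le\frac{9v}g,\qquad \mathbf E_{\mathbf Q}\,w_{m\ell}\le\frac{9v}{g\ell}\le\frac{9gK^2}{\ell}. \tag{12}$$

Under $\mathbf Q$, the site $Z_\tau$ has law $\pi\gamma/(gN\ell)$. At most $3rN\ell$ sites are reachable at each step. Moreover, $\rho_0$ is at most the $\pi$-mass of the sites at step $\tau$ that lie within $3r\ell$ nodes of $Z_\tau$. Summing over sites gives
$$\mathbf E_{\mathbf Q}[1/\nu]\le3rN\ell/g,\qquad\mathbf E_{\mathbf Q}[\rho_0/\nu]\le7r\ell/g. \tag{13}$$

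Given $\tau$ and $Z_\tau$, the path has its original conditional law. So (3) holds under $\mathbf Q$ with $c=Z_\tau$. On $\mathcal R$, draw $\sigma$ uniformly from the $2^{k-1}\ell$ steps that make up the left half of $I_k$, excluding its right endpoint. Let $\epsilon=1/100$. We have the following bounds under $\mathbf Q$.

- By (3), (12), (13) and Markov's inequality, except with probability $3\epsilon$,
$$\kappa_0\le \frac{w_{m\ell}}{\epsilon\nu}\le \frac{27rK^2N}{\epsilon^3}.$$
This is at most $N^2$ for large $K$.
- Apply Proposition 4 with $\epsilon^2$, and then (11). Except with probability $2\epsilon$, the bound $\kappa_0\le N^2$ implies $2^k\kappa_k\rho_0\ge c_1K$.
- By (13), $\nu\ge\epsilon g\rho_0/(7r\ell)$ except with probability $\epsilon$.
- By (3), the probability that $\mathcal R$ holds and $\kappa(Z_\sigma,Z_\tau)<\epsilon\kappa_k$ is at most $\epsilon$.

For large $K$ it follows that, with probability at least $1/4$, the event $\mathcal R$ holds and
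$$2^k\ell\,w_\sigma\ge\epsilon^2c_1\,gK/(7r).$$
For fixed $m$, the left halves belonging to the different values of $k$ that satisfy $\mathcal R$ are disjoint, and they precede $\tau$. Hence, by (12),
$$\frac{9v}{g}\ \ge\ \mathbf E_{\mathbf Q}\sum_{u\le\tau}w_u\ \ge\ K\,\mathbf E_{\mathbf Q}\big[\mathbf 1_{\mathcal R}\,2^{k-1}\ell\,w_\sigma\big]\ \ge\ \frac{\epsilon^2c_1}{56\,r}\,gK^2 .$$
Thus $v=\Omega(g^2K^2)$, and Theorem 1 follows. ∎

## APPENDIX

Here we prove Theorem 2. Two streams moving in opposite directions can mix a line in linear time, as in the chain of Diaconis, Holmes and Neal [3]. We interrupt such streams recursively, so that fresh noise is mixed at all smaller scales as well.

A *round* applies a $2\times2$ doubly stochastic matrix to each edge of a matching. A *word* $U$ is a sequence of rounds, performed from left to right. We write $|U|$ for its length and $[U]$ for its product. The reversed word $\bar U$ has product $[U]^T$. The *peak* of $U$ is the largest entry of $[U]$. By double stochasticity, it is at most the peak of any consecutive subword.

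**LEMMA 8.** *Let $b=n_02^k$ with $n_0\in\{2,3\}$, and let $D\ge8\log b$ be a power of two. On a path of $b$ nodes there is a word $M$ of length at most $3b$ that computes the exact average, such that any $u$ consecutive rounds of $MMM\cdots$ have peak at most $\max\{1/b,\,64D/u\}$.*

*Proof.* Let $n_j=n_02^j$. We define words $M_j$ acting in parallel on consecutive blocks of $n_j$ nodes, and, for $j<k$, words $S_j,E_j$ acting on blocks of $2n_j$ nodes.

The word $M_0$ averages each block. For $n_0=2$ this takes one round. For $n_0=3$, average nodes 1 and 2, let nodes 2 and 3 give each other weight $2/3$, and average nodes 1 and 2 again.

The *plain shuffle* of a block of $2n_j$ nodes has rounds $s=1,\ldots,n_j$. Round $s$ swaps the $s$ adjacent pairs filling positions $n_j-s+1,\ldots,n_j+s$. If the block initially holds $n_j$ copies of $\xi$ followed by $n_j$ copies of $\zeta$, then after round $s$ it holds
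$$\xi^{\,n_j-s}(\zeta\xi)^s\zeta^{\,n_j-s}. \tag{14}$$
To obtain $S_j$, after each round $s<n_j$ divisible by $Dn_0$ insert $E_i$, where $i$ is the largest index with $Dn_i\mid s$. Note that $i<j$. Let $P$ average the pairs $(1,2),(3,4),\ldots$, and set
$$E_j=\bar S_jM_jS_j,\qquad M_{j+1}=M_jS_jP,\qquad M=M_k.$$

*Products.* We show by induction that $M_j$ averages its blocks, and that $E_j$ averages the odd and the even positions of its blocks separately. When $E_i$ is inserted, $2n_i$ divides both $s$ and $n_j$. Each of its blocks is then constant or alternating in (14), so $E_i$ leaves (14) unchanged. Hence $[S_j][M_j]=\Sigma[M_j]$, where $\Sigma$ is the permutation performed by the plain shuffle. This gives the claim for $M_{j+1}$. Since $[M_j]=[M_j][M_j]^T$, it also gives $[E_j]=\Sigma[M_j]\Sigma^T$, which is the claim for $E_j$.

*Lengths.* By induction, $|M_j|\le3n_j$, $|S_j|\le2n_j$ and $|E_j|\le7n_j$, because
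$$|S_j|\le n_j+\sum_{i<j}\frac{n_j}{Dn_i}\,7n_i\le2n_j .$$

*Peaks.* Fix $i\le k$ and put $\lambda=Dn_i$. Call a word *free* if it contains neither $M_i$ nor $\bar M_i$. For $j\ge i$, the word $M_j$ begins with $M_i$, so $M_j$ and $E_j$ are not free.

If $n_j\le\lambda$, then $S_j$, $E_j$ and $M_{j+1}$ have length at most $7\lambda$. If $n_j>\lambda$, cutting at the multiples of $\lambda$ gives
$$S_j=R_0E_{j_1}R_1\cdots E_{j_p}R_p,$$
where all of $j_1,\ldots,j_p$ are at least $i$ and each word $R$ has length at most $2\lambda$. The first and last cuts are at odd multiples of $\lambda$, so $j_1=j_p=i$. Free prefixes and suffixes of this $S_j$ thus have length at most $3\lambda$.

It follows that free prefixes and suffixes of all our words have length at most $7\lambda$. In each of the decompositions above, a free subword either lies within one factor or meets at most three. By induction, free subwords have length at most $21\lambda$. The same bound holds in $MMM\cdots$.

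So any $u>21Dn_i$ consecutive rounds have peak at most $1/n_i$. Take the largest such $i\le k$. If there is none, then $u\le63D$ and the claim is trivial. ∎

Call a window of rounds *aligned* if it has the form $[au,(a+1)u)$, with $u$ a power of two and $a\ge0$ an integer.

**LEMMA 9.** *Let $D\ge8\log(2n)$ be a power of two. On a path of $n$ nodes there is a sequence of rounds, with period less than $12n$, such that:*

*(i) every aligned window of $u$ rounds has peak at most $\max\{2/n,\,64D/u\}$;*

*(ii) the product over the first period contracts $\ell_1$ distances between probability row vectors by a factor $2/3$.*

*Proof.* We use induction on $n$. For $n\le2$, average in every round. For $n\ge3$, choose $b\in[0.6n,0.9n]$ of the form in Lemma 8, and a power of two $p\in[3n,6n)$. A period has two phases of $p$ rounds. In the first, the leftmost $b$ nodes run $MMM\cdots$, and the others run the sequence for $n-b$ nodes from its start. The second phase is the mirror image. Each phase averages its $b$ nodes exactly.

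Consider the product over a period. Each of its first $n-b$ rows is uniform on the leftmost $b$ nodes. Every other row has entries at most $1/b$, and spreads mass $(2b-n)/b\ge1/3$ uniformly over those nodes. This proves (ii), and it proves (i) for $u\ge2p$.

An aligned window with $u\le p$ lies in one phase. There (i) follows from Lemma 8 and the induction hypothesis, since $2/(n-b)\le20/n\le64D/u$. ∎

*Proof of Theorem 2.* Let $\phi_u$ be row $i$ of $W(t-1)\cdots W(t-u)$. From (2),
$$\mathbf E(x_i(t)-\theta)^2=\frac1{nt}+\frac1{t^2}\sum_{u=1}^t\|\phi_u-\mathbf 1/n\|_2^2. \tag{15}$$

First take the path, and let $W(0)=I$. During the epoch $2^j\le s<2^{j+1}$, cut the path into segments of between $2^j$ and $2^{j+1}-1$ nodes, or leave it whole if $n<2^{j+1}$. At time $s$, each segment performs round $s$ of its sequence from Lemma 9, with the least admissible parameter. All parameters used before time $t$ are bounded by some $D=O(\log(2\min\{n,t\}))$.

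Any $u\ge2$ consecutive rounds contain an aligned window of length at least $u/8$ that avoids time zero. This window lies in a single epoch, whose segments are at least as long as the window unless the path is whole. So the entries of $\phi_u$ are at most $\max\{2/n,512D/u\}$.

The path is whole from time $n$ on, so the $u$ rounds include at least $u/(12n)-3$ of its complete periods. Since $\|\phi-\mathbf 1/n\|_2^2\le\|\phi\|_\infty\|\phi-\mathbf 1/n\|_1$ for a probability vector $\phi$, we obtain
$$\|\phi_u-\mathbf 1/n\|_2^2\le7\,(2/3)^{u/(12n)}\max\{2/n,\,512D/u\}.$$
The sum over $u\le t$ is $O(\log^2(2\min\{n,t\}))$.

For a general graph we use Sekanina's ordering [9]. Traverse a spanning tree depth first, listing nodes of even depth at their first visit and nodes of odd depth at their last. Successive nodes are then joined by paths of at most three edges, and each edge lies on at most two of these paths. Each path meets fewer than $8\Delta$ others, so the paths split into $8\Delta$ families of vertex-disjoint paths.

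An operation between the ends of one such path takes at most five rounds: swap one value along, operate, and swap back. Thus each round on the line can be simulated in exactly $40\Delta$ rounds, idling if necessary. The largest $\ell_2$ distance of a row from $\mathbf 1/n$ cannot increase when a window is extended at either end. So the bound on the sum in (15) grows by a factor $O(\Delta)$. ∎
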